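# Sexual Evolution with Mutation Can Take Doubly Exponential Time to Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta, Panageas, Piliouras, Tetali and Vazirani proved that a two-gene haploid population, evolving by multiplicative weights with uniform mutation in a static environment, approaches the set of equilibria. They asked how fast this happens and which equilibria are stable. We show that the worst-case speed changes abruptly at Eigen's error threshold.

Fix a rational total mutation rate $\mu$ and a bound $K$ on the ratio of any two fitnesses, and let $n$ be the number of alleles per gene. If $(1-\mu)K\le1$, the equilibrium is unique and convergence takes polynomial time. If $(1-\mu)K>1$, then for infinitely many $n$ there is a landscape, with distinct integer entries of polynomial size, on which the noise-free dynamics stays at constant distance from every equilibrium for $2^{2^{n/20}}$ generations. This happens for at least a $1/4-o(1)$ fraction of initial conditions, and it matches an upper bound of $2^{2^{O(n)}}$.

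For $(1-\mu)K>1$ we also construct real-valued landscapes with $2^{\Omega(n^{1/4})}$ stable equilibria, and others on which any prescribed small additive noise leaves the population far from all stable equilibria for $2^{\Omega(\sqrt n)}$ generations, with high probability.

## 1 Introduction

Natural selection in a sexual population can be modeled by the *Multiplicative Weight Update* (MWU) algorithm in a coordination game, with genes as players and alleles as strategies [CLPV14]. Mehta et al. [MPPTV] added mutation to this model in order to study survival in changing environments.

They also proved two results for static environments. Without mutation, MWU with a little noise reaches a monomorphic state in polynomial time. With mutation, the noise-free dynamics converges to the set of fixed points. The second result has no rate, and they left open both the speed of convergence and the analysis of stability.

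It is natural to expect mutation to help. MWU is slow when a good strategy has become extremely rare, and mutation keeps every frequency above the per-allele mutation probability $\tau$. We determine when this expectation is correct.

Write $\mu=n\tau$, and suppose that no genotype is more than $K$ times as fit as another. Both $\mu$ and $K$ stay fixed as $n$ grows. In Eigen's asexual model, a type with relative fitness $K$ can maintain itself exactly when $(1-\mu)K>1$ [Eig71]. The same inequality decides the running time of the sexual dynamics.

**Informal Theorem 1:** If $(1-\mu)K<1$, every trajectory comes within $\varepsilon$ of the unique equilibrium in $O(\log\log n+\log\frac1\varepsilon)$ generations. At $(1-\mu)K=1$ an extra factor $n^2$ suffices. For any rational $\mu$ and integer fitnesses at most $H$, a trajectory spends at most $(nH/\varepsilon)^{2^{O(n)}}$ generations farther than $\varepsilon$ from the equilibria.

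Our main result is that the last bound has the right form as soon as the threshold is crossed.

**Informal Theorem 2:** Let $\mu$ be rational and $(1-\mu)K>1$. For infinitely many $n$ there is a landscape with distinct integer fitnesses of size $n^{O(1)}$ on which a uniformly random initial population, with probability at least $1/4-o(1)$, spends $2^{2^{n/20}}$ consecutive generations at constant distance from every equilibrium.

The landscape has a description of $O(n^2\log n)$ bits. The delay is not caused by lingering near an unstable equilibrium, since there is no equilibrium nearby. The population looks settled for doubly exponential time, and afterwards its composition changes by a constant amount.

*Stability and noise:* Without mutation, a landscape with distinct entries has at most $n$ stable equilibria, all monomorphic [MPP15]. With noise of size $\delta$, a monomorphic state is reached in time polynomial in $n$, $1/\delta$ and $1/\gamma$, where $\gamma$ is the least gap between fitnesses [MPPTV]. With mutation, neither the number of stable equilibria nor the time to approach one has a polynomial bound.

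**Informal Theorem 3:** Let $(1-\mu)K>1$ and allow distinct real fitnesses. There can be $2^{\Omega(n^{1/4})}$ stable equilibria. Moreover, given the law of the initial state and of an additive noise of size at most $\tau/2$, there is a landscape with $\gamma=\Omega(n^{-4})$ on which, with high probability, the population stays at constant distance from all stable equilibria for $2^{\Omega(\sqrt n)}$ generations.

**Organization of the paper.** Section 2 reviews earlier work, Section 3 sets up the model and Section 4 outlines the proofs. Theorems 1, 2 and 3 are stated formally and proved in Sections 5, 6 and 7. Section 8 discusses the assumptions. Four lemmas are proved in the Appendix.

## 2 Related Work

Hofbauer [Hof85] found a Lyapunov function for the one-locus selection–mutation equation when mutation rates depend only on the target allele. The discrete two-gene potential used here is from [MPPTV]. Bistability with two loci and two alleles was analyzed by Park and Krug [PK11]. We know of no earlier worst-case time bound in terms of the number of alleles for the dynamics with mutation.

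The closest lower bounds are due to Anagnostides, Panageas, Patris and Sandholm [APPS26]. They show that follow-the-regularized-leader, which includes exponential weights, can need $2^{\Omega(n\log n)}$ steps to find an approximate Nash equilibrium of an $n\times n$ potential game. For fictitious play they obtain a bound that is doubly exponential in the number of players. Their constructions let unused strategies accumulate huge payoff deficits, which mutation prevents.

We also measure something different, namely distance to an exact fixed point. The distinction between being almost fixed and being near a fixed point, and the use of repeated squaring to separate the two, are familiar from Etessami and Yannakakis [EY10]. Slow passage through the remains of a saddle-node is classical [PM80]. Our contribution is to realize both effects exactly in a single bounded fitness matrix, for every pair $(\mu,K)$ with $\mu$ rational and $(1-\mu)K>1$, and for a constant fraction of initial conditions.

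The upper bounds apply known tools. The dynamics is an EM iteration, and we use the mirror descent analysis of Kunstner, Kumar and Schmidt [KKS21], which builds on relative smoothness [LFN18]. The general bound also uses a theorem of Jeronimo, Perrucci and Tsigaridas [JPT13].

## 3 Preliminaries

**Notation:** A state is a pair $z=(x,y)\in\Delta=\Delta_n\times\Delta_n$ of probability vectors. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\mathrm{KL}$ is the sum of the relative entropies of the two genes. $J$ is the all-ones matrix. A prime denotes the next generation. We fix $\mu\in(0,1)$ and $K>1$. The positive constants $c,C$, and those in asymptotic notation, depend only on $\mu$ and $K$.

### 3.1 Dynamics: Discrete Replicator Dynamics with Mutation

For a positive $n\times n$ matrix $W$ and $\tau=\mu/n$, the map $f$ of [MPPTV] is

$$x_i'=\alpha\,x_i(Wy)_i+\tau,\qquad y_j'=\alpha\,y_j(W^Tx)_j+\tau,\qquad \alpha=\frac{1-\mu}{x^TWy}.\tag{1}$$

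Rescaling $W$ does not change $f$. The *spread* of $W$ is $W_{\max}/W_{\min}$. Its *gap* $\gamma$ is the least difference between two entries, divided by $W_{\min}$. A fixed point is *stable* if the Jacobian of $f$ on the tangent space of $\Delta$ has spectral radius at most 1, and *strictly stable* if the radius is less than 1.

The logarithm of the potential of [MPPTV] is

$$\Lambda(z)=(1-\mu)\ln x^TWy+\tau\sum_i\ln x_i+\tau\sum_j\ln y_j .$$

Consider the following convex functions of $(p,q)\in\mathbb R^{2n}$:

$$F_0=\ln\sum_{ij}e^{p_i+q_j},\qquad F_1=(1-\mu)\ln\sum_{ij}W_{ij}e^{p_i+q_j}+\tau\sum_ip_i+\tau\sum_jq_j .$$

For interior states put $\mathcal D_k(w,z)=F_k(\ln w)-F_k(\ln z)-\langle\nabla F_k(\ln z),\ln w-\ln z\rangle\ge0$. In particular $\mathcal D_0(w,z)=\mathrm{KL}(z\|w)$.

**Lemma 3.1.** *Let $W$ have spread at most $K$. For interior states $z,w$,*

$$\mathrm{KL}(z'\|w)+\Lambda(w)-\Lambda(z')=\mathcal D_1(w,z)-\mathcal D_1(z',z).\tag{2}$$

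*Consequently $\Lambda(z')-\Lambda(z)\ge\|z'-z\|^2/4$, and every trajectory satisfies*

$$\sum_{t\ge1}\|z(t+1)-z(t)\|^2\le4(1+\ln K).\tag{3}$$

*The fixed points are the critical points of $\Lambda$ on $\Delta$. A fixed point is stable (strictly stable) if and only if the Hessian of $\Lambda$ there is negative semidefinite (definite).*

### 3.2 Loads and Balanced States

In our constructions $W=J-M$. We call $(My)_i$ and $(M^Tx)_j$ the *loads* of the alleles. With $\theta=1/\alpha-1>-1$, the fixed point equations are

$$x_i\big(\theta+(My)_i\big)=(1+\theta)\tau=y_j\big(\theta+(M^Tx)_j\big).\tag{4}$$

A state is *balanced* if $x_i(My)_i=\tau=y_j(M^Tx)_j$ for all $i,j$. These are the equations of matrix scaling [Sin64], except that $M$ may have negative entries. They imply $x^TMy=\mu$, so the balanced states are exactly the fixed points with $\theta=0$.

Suppose that $S$ is a diagonal block of $M$, meaning that $M_{ij}=M_{ji}=0$ for $i\in S$, $j\notin S$. Summing (1) over $S$ gives

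$$x'(S)-y'(S)=\alpha\,\big(x(S)-y(S)\big).\tag{5}$$

So a fixed point with $x(S)\ne y(S)$ has mean fitness exactly $1-\mu$, whatever the entries inside the blocks. This is an instance of Haldane's mutation load principle [Hal37].

### 3.3 Distinct Fitness Values

To make entries distinct we split each allele into three, keeping $\mu$ fixed. Put $\omega_t=2(1-\tau/2)^t$, where $\tau=\mu/n$ refers to the unsplit system.

**Lemma 3.2.** *For large $n$ there is a $3n\times3n$ matrix $Z$, whose entries are distinct multiples of $1/(276n^2)$ in $[-1,1]$, with the following property. Let $W$ have entries in $[1/K,K]$, let $0<\zeta\le n^{-2}$, and set $\widehat W=W\otimes J_3+\zeta Z$.*

*(a) Along any trajectory of $\widehat W$, the masses of the triples obey (1) for $W$, except that at time $t$ each $(Wy)_i$ and $(W^Tx)_j$ is changed by at most $\zeta\omega_t$, and $\alpha$ is that of $\widehat W$.*

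*(b) The fixed points of $\widehat W$ are those of $W$, split evenly within triples. This correspondence preserves stability and strict stability in both directions.*

## 4 Overview of Proofs

*Fast convergence.* Selection multiplies the probability of a genotype by at most $K$, so it multiplies any variance by at most $K$. Mutation contributes a factor $1-\mu$. This gives a contraction in relative entropy with factor $(1-\mu)K$.

*Slow convergence.* We start with a landscape having three types of alleles. It has a pair of degenerate equilibria that attract from one side. We then remove these equilibria with a doubly exponentially small push toward the other side.

The push comes from repeated squaring. Three alleles with loads $L+a$, $L$, $L-a$ settle at frequencies whose second difference is of order $a^2$. That second difference sets the loads of three alleles of the other gene, and so on.

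The difficulty is that interactions run in both directions, and that all alleles are coupled through mean fitness. The first stages of the cascade disturb the population far more than its output does. We therefore follow the ratio of two linear statistics. By (5) and a companion identity, mean fitness and all intermediate stages cancel from the update of this ratio.

*Stability and noise.* When $M$ has many diagonal blocks, the balanced states form a high-dimensional sphere. One small perturbation of $W$ selects many points of the sphere. Another selects a single point, which noise has to find by blind search.

## 5 Rate of Convergence: Upper Bounds

**Theorem 5.1 [Main 1a].** *Suppose that $(1-\mu)K\le1$ and that $W$ has spread at most $K$. Then $f$ has a unique fixed point $z^*$, and every trajectory satisfies, for $t\ge1$,*

$$\|z(t)-z^*\|^2\le8\rho^{\,t-1}\ln\frac1\tau,\qquad \rho=\frac{(1-\mu)K}{1+(K-1)\tau^2}<1 .$$

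*Proof.* Scale $W$ so that $W_{\min}=1$, and let $k=W_{\max}\le K$. Let $z^*$ maximize $\Lambda$. It is a fixed point, so its coordinates are at least $\tau$. The same bound holds for $z=z(t)$ when $t\ge1$.

Take a point of the segment from $\ln z$ to $\ln z^*$, exponentiate it, and normalize it to a state $(\tilde x,\tilde y)$. By Hölder's inequality the normalizing sums are at most 1, so all coordinates are again at least $\tau$. Hence $\tilde x^TW\tilde y\ge1+(k-1)\tau^2$.

Let $\pi_{ij}=W_{ij}\tilde x_i\tilde y_j/\tilde x^TW\tilde y$. Since $k/(1+(k-1)\tau^2)$ increases with $k$, we have $(1-\mu)\pi_{ij}\le\rho\,\tilde x_i\tilde y_j$. In a direction $(u,v)$, the second derivatives of $F_1$ and $F_0$ are

$$(1-\mu)\mathrm{Var}_\pi(u_i+v_j)\qquad\text{and}\qquad \mathrm{Var}_{\tilde x\otimes\tilde y}(u_i+v_j).$$

A variance is the least mean square distance to a constant, so the first is at most $\rho$ times the second. Integrating along the segment gives $\mathcal D_1(z^*,z)\le\rho\,\mathrm{KL}(z\|z^*)$.

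Now (2) with $w=z^*$ gives $\mathrm{KL}(z'\|z^*)\le\rho\,\mathrm{KL}(z\|z^*)$. The bound follows from $\mathrm{KL}(z(1)\|z^*)\le2\ln(1/\tau)$ and Pinsker's inequality, and it implies uniqueness. ∎

For the general bound we use the following result.

**Theorem 5.2 [JPT13, Theorem 1].** *Let $T\subset\mathbb R^N$, $N\ge2$, be compact, connected, and defined by $s$ polynomial equations and weak inequalities. Suppose that these polynomials, and a polynomial $P$, have integer coefficients of absolute value at most $H$ and degree at most an even number $e$. If $\min_TP\ne0$, then*

$$|\min_TP|\ge\big(2^{4-N/2}\max\{H,2N+2s\}\,e^N\big)^{-N2^Ne^N}.$$

**Theorem 5.3 [Main 1b].** *Let $\mu$ be rational, $n\ge2$ and $0<\varepsilon<1$. Let $W$ have positive integer entries at most $H$. Every trajectory spends at most $(nH/\varepsilon)^{2^{O(n)}}$ generations at distance more than $\varepsilon$ from the set of fixed points.*

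*Proof.* Cut $\Delta$ into closed convex cells by a grid of side $1/\lceil2n/\varepsilon\rceil$. Each cell has diameter at most $\varepsilon$. So if $z$ is farther than $\varepsilon$ from all fixed points, its cell contains none.

Let $b$ be the denominator of $\mu$. The polynomial $(bn)^2(x^TWy)^2\|f(z)-z\|_2^2$ is positive on this cell. It has degree at most 6 and integer coefficients of size $(nH)^{O(1)}$. Theorem 5.2 gives $\|f(z)-z\|\ge(nH/\varepsilon)^{-2^{O(n)}}$. Now apply (3) with $H$ in place of $K$. ∎

## 6 Rate of Convergence: A Doubly Exponential Lower Bound

In this section $\mu$ is rational and $(1-\mu)K>1$.

### 6.1 A Bottleneck with Three Types

Choose small rationals $0<X_*<Y_*$, and then a small rational $0<\nu\le1/8$, so that

$$\lambda=\frac{\mu(1-4\nu)}{(1-X_*)(1-Y_*)},\qquad\kappa=\frac{8\nu\mu}{3X_*Y_*}$$

satisfy $3\kappa<\lambda<1$ and $(1+3\kappa)/(1-\lambda)<K$. This is possible because $1/(1-\mu)<K$.

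Let $\nu n$ be an integer. Divide the alleles of each gene into types 0, 1 and 2, of sizes $(1-4\nu)n$, $3\nu n$ and $\nu n$. Let the entries of $M^0$ depend only on the types, according to

$$\begin{pmatrix}\lambda&0&0\\0&\kappa&3\kappa\\0&3\kappa&-3\kappa\end{pmatrix}.$$

Then $W^0=J-M^0$ has spread less than $K$. Under $W^0$, the vector of type masses $\psi=(X_0,X_1,X_2;Y_0,Y_1,Y_2)$ evolves by a smooth map $\bar f$ that does not depend on $n$. The point

$$\psi^*=\big(1-X_*,\tfrac34X_*,\tfrac14X_*;\ 1-Y_*,\tfrac34Y_*,\tfrac14Y_*\big)$$

is balanced when its mass is divided evenly within types. So is the point $\psi^{**}$ obtained by exchanging the genes.

Define

$$D=X_0-Y_0,\qquad d_x=\tfrac13X_1-X_2,\qquad d_y=\tfrac13Y_1-Y_2,\qquad d=d_x+d_y .$$

The mutation terms cancel in each of these statistics. In the first gene, the load of type 2 is $3\kappa(Y_1-Y_2)$, which exceeds the load of type 1 by $6\kappa d_y$. The second gene is symmetric. Together with (5), this gives

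$$\begin{aligned}D'&=\alpha D,\\ d_x'&=\alpha\big[(1-3\kappa(Y_1-Y_2))\,d_x+2\kappa X_1d_y\big],\\ d_y'&=\alpha\big[(1-3\kappa(X_1-X_2))\,d_y+2\kappa Y_1d_x\big],\\ d'&=\alpha\,(d-6\kappa\,d_xd_y).\end{aligned}\tag{6}$$

The last line is the sum of the previous two. In particular the compact set $R=\{d_x\ge0,\ d_y\ge0\}$ is invariant under $\bar f$.

At a fixed point, the second line of (6) reads $(\theta+3\kappa(Y_1-Y_2))\,d_x=2\kappa X_1d_y$. The coefficient on the left is positive by (4). Therefore

$$d_x\text{ and }d_y\text{ have the same sign at every fixed point.}\tag{7}$$

This includes the statement that they vanish together.

Put $r=(Y_*-X_*)/4$. The next lemma provides a trap that survives small errors, as long as the trajectory stays in $R$.

**Lemma 6.1.** *There are a set $V\subset R$, contained in the closed $r$-neighborhood of $\{\psi^*,\psi^{**}\}$, and a constant $c_0>0$ such that:*

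*(a) If $\psi\in V$, $\tilde\psi\in R$ and $\|\tilde\psi-\bar f(\psi)\|\le c_0$, then $\tilde\psi\in V$.*

*(b) An orbit of $\bar f$ that starts in $R$ with $D\ne0$ enters $V$ within $O(1+\ln(1/|D|))$ steps.*

At $\psi^*$ and $\psi^{**}$ we have $d=0$ and $|D|=4r$. Both $d$ and $|D|-|d|$ are 1-Lipschitz, so

$$d\le r\quad\text{and}\quad|D|-|d|\ge3r\qquad\text{on }V.\tag{8}$$

### 6.2 A Squaring Cascade

A *gate* is a set of three alleles of one gene. If gate $k$ has frequencies $z_+,z_\circ,z_-$, put

$$S_k=z_+-z_-,\qquad A_k=z_+-2z_\circ+z_-,\qquad N_k=z_++z_\circ+z_- .$$

Let $m=\lfloor n/6\rfloor$. Choose disjoint gates $1,\dots,m+1$ that alternate between the genes. Gates $1,\dots,m$ consist of type 0 alleles. Gate $m+1$ consists of type 2 alleles of the second gene. Let $A_0$ be the frequency of one further type 0 allele, in the gene opposite to gate 1.

For $0<\eta\le n^{-2}$, define $M$ by the identity of bilinear forms

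$$x^TMy=x^TM^0y+\eta\sum_{k=0}^mA_kS_{k+1},$$

and let $W=J-M$. With the convention $S_{m+2}=0$, the alleles $+,\circ,-$ of gate $k$ receive the additional loads

$$\eta(A_{k-1}+S_{k+1}),\qquad-2\eta S_{k+1},\qquad\eta(-A_{k-1}+S_{k+1}).\tag{9}$$

The terms with $k<m$ lie inside the type 0 block, so they affect (6) only through $\alpha$. Put $E=-\eta A_mS_{m+1}$. The term with $k=m$ adds $\alpha E$ to both $X_0'$ and $Y_2'$. Hence

$$\text{under }W,\ (6)\text{ holds with }\alpha E\text{ added to }D'\text{ and subtracted from }d_y'\text{ and }d'.\tag{10}$$

The equation for $d_x'$ is unchanged, so (7) remains true.

We first show that the cascade removes all equilibria near $V$.

**Lemma 6.2.** *Every fixed point of $W$ satisfies $|d|\ge|D|$.*

*Proof.* Suppose that $A_k=0$ for some $1\le k\le m$. By (4) and (9), the alleles $+$ and $-$ of gate $k+1$ have equal frequencies, so $S_{k+1}=0$. The frequencies in gate $k$ are then proportional to

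$$\frac1{L+\eta A_{k-1}},\qquad\frac1L,\qquad\frac1{L-\eta A_{k-1}}$$

for some $L$, with all denominators positive. Since $1/L$ is strictly convex, $A_k=0$ forces $A_{k-1}=0$. But $A_0\ge\tau$, and so $A_m\neq0$.

By (4) and (9) again, $S_{m+1}$ has the sign opposite to that of $A_m$. Thus $E>0$. Now (10) and (7) give

$$\theta D=E,\qquad\theta d=-6\kappa d_xd_y-E\le-E .$$

Hence $\theta\ne0$ and $|d|\ge|D|$. ∎

Next we show that the output of the cascade becomes tiny along every trajectory. Let $\widehat W$ be given by Lemma 3.2 with $\zeta=\eta/n$. From now on all statistics are computed from the triple masses. Put $a_k=2^{1-2^k}$, so that $a_0=1$ and $a_{k-1}^2=2a_k$.

**Lemma 6.3.** *For large $n$, every trajectory of $\widehat W$ satisfies $|E(t)|\le\eta(a_m+\omega_t)$ for all $t$.*

*Proof.* We prove by induction on $t$ that

$$|S_k|\le(a_{k-1}+\omega_t)N_k\quad(1\le k\le m+1),\qquad|A_k|\le(a_k+\omega_t)N_k\quad(1\le k\le m).$$

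This holds at $t=0$ because $\omega_0=2$. Note also that $|A_0|\le a_0$ at all times.

Let $w\in[1/K,K]$ be the common value of $(W^0y)_i$, or of $((W^0)^Tx)_j$, on gate $k$. By (9) and Lemma 3.2(a),

$$\begin{aligned}S_k'&=\alpha\big[wS_k-\eta A_{k-1}(z_++z_-)-\eta S_{k+1}S_k+O(\zeta\omega_tN_k)\big],\\ A_k'&=\alpha\big[wA_k-\eta A_{k-1}S_k-\eta S_{k+1}(z_++4z_\circ+z_-)+O(\zeta\omega_tN_k)\big],\\ N_k'&=\alpha N_k\,(w+O(\eta))+3\tau .\end{aligned}$$

We have $(a_{k-1}+\omega_t)^2\le4(a_k+\omega_t)$. So the induction hypothesis gives

$$|S_k'|\le(1+O(\eta))\,\alpha wN_k\,(a_{k-1}+\omega_t),\qquad|A_k'|\le(1+O(\eta))\,\alpha wN_k\,(a_k+\omega_t).$$

Since $N_k'\le1$, the third equation gives $\alpha wN_k\le(1+O(\eta))(1-3\tau)N_k'$. As $\eta=o(\tau)$, the factor $(1+O(\eta))\alpha wN_k$ is at most $(1-\tau)N_k'$. This completes the induction. The lemma follows from $|S_{m+1}|\le1$. ∎

### 6.3 Passing the Bottleneck

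**Theorem 6.4 [Main 2].** *Let $\mu$ be rational and $(1-\mu)K>1$. There are constants $r,C>0$ and an integer $n_0$ such that the following holds for every sufficiently large multiple $n$ of $n_0$. There is an $n\times n$ matrix of distinct positive integers at most $n^C$, with spread at most $K$, and a set of initial states of relative volume $1/4-o(1)$, from each of which the trajectory of (1) stays at distance at least $r$ from every fixed point for $2^{2^{n/20}}$ consecutive generations.*

*Proof.* We keep the notation above, so the final matrix $\widehat W$ has $3n$ alleles per gene. The initial states are those with

$$d_x\ge0,\qquad d_y\ge0,\qquad d\ge1/n,\qquad|D|\ge1/n .$$

Under the uniform measure, the type masses of the two genes are independent Dirichlet vectors with parameters $3n(1-4\nu,3\nu,\nu)$. By the central limit theorem, each of $\sqrt n\,d_x$, $\sqrt n\,d_y$ and $\sqrt n\,D$ tends to a nondegenerate centered Gaussian. The first two are independent, so the set has relative volume $1/4-o(1)$.

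*Entering the trap.* Let $\psi(t)$ be the type masses under $\widehat W$, and let $\psi^0(t)$ be the orbit of $\bar f$ from the same start. By Lemma 6.1 there is a time $t_0$ with $2\le t_0=O(\ln n)$ and $\psi^0(t_0-1)\in V$.

Along $\psi^0$, equations (6) give $d'\ge cd$ at every step. After the first step we have $X_1,Y_1\ge3\nu\mu$, and hence also $\min\{d_x',d_y'\}\ge cd$. Moreover $\psi(t+1)=\bar f(\psi(t))+O(\eta)$, and $\bar f$ is Lipschitz. So there is an integer constant $C_0\ge1$, independent of $\eta$, such that

$$d_x,d_y\ge n^{-C_0}\ \text{ at }\psi^0(t_0),\qquad\|\psi(t_0)-\psi^0(t_0)\|\le\eta\,n^{C_0}.$$

Set $\eta=n^{-2C_0-2}$. Then $\psi(t_0)\in R$ and $d(t_0)\ge n^{-C_0}$. Lemma 6.1(a) gives $\psi(t_0)\in V$.

*Staying in the trap.* Let $b_t=n^{C_0}+2t$ and $T=a_m^{-1/2}$. We claim that for $t_0\le t\le T$,

$$\psi(t)\in V,\qquad d(t)>0,\qquad|D(t)|/d(t)\le b_t .\tag{11}$$

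This holds at $t_0$. Assume it holds at $t$. By (10) and Lemmas 3.2(a) and 6.3, the step from $t$ to $t+1$ obeys (6) up to additive errors $O(e_t)$, where $e_t=\eta(a_m+\omega_t)$.

Both $a_mb_t^2$ and $\omega_tb_t^2$ are $O(n^{2C_0})$, so $e_tb_t^2=O(n^{-2})$. By (8) and (11), $d\ge3r/b_t$. It follows that $e_t=O(d^2/n^2)$.

Therefore $\min\{d_x',d_y'\}\ge cd-O(e_t)>0$. So $\psi(t+1)$ lies in $R$, and by Lemma 6.1(a) it lies in $V$. Next use $6\kappa d_xd_y\le d^2/2$ and $|D|\ge3r$. The factor $\alpha$ cancels, and for large $n$,

$$\frac{d'}{|D'|}\ge\frac{d-d^2/2-O(e_t)}{|D|+O(e_t)}\ge\frac d{|D|}\,(1-d).$$

Since $d\le r<1/2$ and $|D|\le1$, we get $|D'|/d'\le|D|/d+2$. This proves (11).

*Conclusion.* By Lemmas 3.2(b) and 6.2, every fixed point of $\widehat W$ has $|D|-|d|\le0$. By (8) and (11), the trajectory is at distance at least $3r$ from all of them for $t_0\le t\le T$. For large $n$, the number $T=2^{(2^m-1)/2}$ exceeds $t_0+2^{2^{3n/20}}$.

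The entries of $W$ are multiples of $\eta/C_1$ for an integer constant $C_1$. Unequal entries therefore differ by more than $2\zeta$, and equal entries are separated by $\zeta Z$. So the entries of $\widehat W$ are distinct, with a common denominator $n^{O(1)}$. They are within $O(\eta)$ of those of $W^0$, so the spread is less than $K$. Clearing denominators finishes the proof. ∎

## 7 Stability and Noise in Fixed Environments

In this section $(1-\mu)K>1$. Fix $\ell\in(0,1)$ with $\mu/(1-\ell)^2<1-1/K$. For $2\le m\le\ell\sqrt n/2$, put

$$g_1=\dots=g_m=g=\frac\ell{2m},\qquad 1-\ell\le g_0<1-\frac\ell2 .$$

Thus $\sum_ag_a<1$. Let the alleles $1,\dots,m$ be singleton blocks, and let the remaining alleles form block 0. Let $M$ be block diagonal, with constant entry $n_a\tau/g_a^2$ on block $a$, where $n_a$ is the size of the block. Then $W=J-M$ has spread less than $K$.

Write $X_a,Y_a$ for the block masses and $D_a=X_a-Y_a$. A state is balanced exactly when it is uniform on block 0 and $X_aY_a=g_a^2$ for all $a$. In the coordinates $D_a$, the balanced states form the set

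$$\mathcal M=\Big\{\sum_{a=0}^mD_a=0,\quad\sum_{a=0}^m\sqrt{D_a^2+4g_a^2}=2\Big\}.$$

This is a compact convex surface of dimension $m-1$ with positive curvature.

We use the standard *Lyapunov–Schmidt reduction*, in the following form. Let $\Psi_\eta$ be a smooth family of functions. Suppose that $\Psi_0$ is constant on a compact manifold $\mathcal N$ of critical points, with negative definite Hessian in the normal directions. By the implicit function theorem, maximizing locally over the normal coordinates gives a function on $\mathcal N$ of the form

$$\text{const}+\eta\,\partial_\eta\Psi|_{\eta=0}+O(\eta^2),$$

with the error bounded in $C^2$. Its critical points correspond to those of $\Psi_\eta$ near $\mathcal N$. By taking a Schur complement, corresponding Hessians have the same numbers of positive and of zero eigenvalues. In each application $n$ is fixed before the small parameter is chosen, so these error terms may depend on $n$.

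**Lemma 7.1.** *Let $G$ be a real matrix, and let $\varphi$ be the restriction of $x^TGy$ to $\mathcal M$. Consider the landscapes $W+\eta G$ as $\eta\downarrow0$.*

*(a) Every nondegenerate local maximum of $\varphi$ is a limit of strictly stable fixed points.*

*(b) Every limit point of stable fixed points lies in $\mathcal M$, and is a critical point of $\varphi$ with negative semidefinite Hessian.*

**Theorem 7.2 [Main 3a].** *Let $(1-\mu)K>1$. For every large $n$ divisible by 3, some $n\times n$ landscape with distinct real entries and spread at most $K$ has $2^{\Omega(n^{1/4})}$ strictly stable fixed points.*

*Proof.* By Lemma 3.2, with $\zeta$ small enough, we may ignore distinctness. A four-wise independent sample space [ABI86] gives vectors $\chi^1,\dots,\chi^k\in\{\pm1\}^m$, with $m=O(k^2)$, such that the coordinatewise product of any one to four distinct vectors sums to zero. We can take $k=\Omega(n^{1/4})$.

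Let $L$ be the span of these vectors and $\Pi$ the orthogonal projection onto $L$. Let $G=-\Pi$ on the alleles $1,\dots,m$, and $G=0$ elsewhere. Restricting vectors to these $m$ coordinates, we have

$$4\varphi=\|\Pi D\|_2^2-\|\Pi(X+Y)\|_2^2 .$$

For small $\beta>0$ take $g_0=1-mg-2g\beta$, and write $D_a=4g\sqrt\beta\,u_a$ for $a\ge1$. Put $\bar u=\sum_au_a$, and let $u^2$ be the coordinatewise square. Use the expansion

$$\sqrt{D_a^2+4g_a^2}=2g_a+\frac{D_a^2}{4g_a}-\frac{D_a^4}{64g_a^3}+\cdots$$

and $\Pi\mathbf 1=0$. The equation of $\mathcal M$ and the objective become

$$\|u\|_2^2+\frac g{g_0}\bar u^2-\beta\Big(\sum_au_a^4+\frac{g^3}{g_0^3}\bar u^4\Big)+O(\beta^2)=1,$$

$$\frac\varphi{4g^2\beta}=\|\Pi u\|_2^2-\beta\,\|\Pi(u^2)\|_2^2+O(\beta^2).$$

Both expressions are smooth in $\beta$ at 0. Identify the surfaces for different $\beta$ by radial projection.

At $\beta=0$ the objective equals $1-\|u-\Pi u\|_2^2-(g/g_0)\bar u^2$ on the surface. It is maximal on the unit sphere of $L$, with negative definite normal Hessian. On that sphere $\bar u=0$ and $\Pi(u^2)=0$. So the derivative of the objective in $\beta$ comes only from the radial rescaling, and equals $\sum_au_a^4$.

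For $u=m^{-1/2}\sum_is_i\chi^i$ with $\|s\|_2=1$, four-wise independence gives

$$m\sum_au_a^4=3-2\sum_is_i^4=3-\frac2k-2\sum_i\Big(s_i^2-\frac1k\Big)^2 .$$

This function has $2^k$ nondegenerate maxima, at $s_i=\pm k^{-1/2}$. By the reduction, $\varphi$ has at least $2^k$ nondegenerate local maxima when $\beta$ is small. Fix such a $\beta$ and apply Lemma 7.1(a). ∎

Now consider the noisy dynamics $z(t+1)=f(z(t))+\xi_t$, where $\xi_t$ sums to zero on each gene and $\|\xi_t\|_\infty\le\tau/2$. The joint law of $(z(0),\xi_0,\xi_1,\dots)$ is arbitrary but does not depend on the landscape. This includes the $\pm\delta$ noise of [MPPTV], where $\delta=o(\tau)$. Their rule deleting alleles rarer than $\delta$ never applies after a step with mutation.

**Theorem 7.3 [Main 3b].** *Let $(1-\mu)K>1$. For every large $n$ divisible by 3 and every such law, there is a real $n\times n$ landscape, with spread at most $K$ and gap $\Omega(n^{-4})$, on which the following holds. With probability at least $1-2^{-c\sqrt n}$, the noisy trajectory is at distance at least $c$ from every stable fixed point at all times $t\le2^{c\sqrt n}$.*

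A stable fixed point always exists, since $\Lambda$ attains its maximum.

*Proof.* We again build a matrix of size $3n$. Take $g_0=1-\ell$, and let $m$ be the largest even number at most $\ell\sqrt n/2$. The matrix $W$ takes three values, which are separated by a constant. Lemma 3.2 with $\zeta=n^{-2}$ therefore gives a matrix $\widehat W$ with gap $\Omega(n^{-4})$.

Let $\sigma\in\{\pm1\}^m$ have sum zero, and extend it by zero on block 0. Put $G^\sigma_{ij}=\sigma_i-\sigma_j$. Then $\varphi=\sum_a\sigma_aD_a$ is linear, so its only critical points on $\mathcal M$ are a nondegenerate maximum and a nondegenerate minimum.

On $\mathcal M$, the triangle inequality in the plane gives

$$\Big(\big(\textstyle\sum_{a\ge1}|D_a|\big)^2+\ell^2\Big)^{1/2}\le\sum_{a\ge1}\sqrt{D_a^2+4g^2}\le2\ell .$$

Hence the maximum is attained at the point $z^\sigma$ with $D_0=0$ and $D_a=\sqrt3\,\ell\,\sigma_a/m$. We regard $z^\sigma$ as a state of $\widehat W$ by splitting it evenly.

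The Gilbert–Varshamov bound, applied to words of the form $(s,-s)$, gives $2^{\Omega(m)}$ such vectors $\sigma$ at pairwise Hamming distance at least $m/4$. The corresponding points $z^\sigma$ are at least $\sqrt3\,\ell/2$ apart. So the balls of radius $0.3\ell$ around them are disjoint.

Up to time $T$, the noisy trajectory of $\widehat W$ visits at most $T+1$ of these balls. Some ball is therefore visited with probability at most $(T+1)2^{-\Omega(m)}$. Take $T=\lfloor2^{c\sqrt n}\rfloor$ with $c$ small, and fix the corresponding $\sigma$.

Now replace $W$ by $W+\eta G^\sigma$ and split the alleles as before. For small enough $\eta>0$, the bounds on the spread and the gap persist. By Lemmas 7.1(b) and 3.2(b), all stable fixed points lie within $0.1\ell$ of $z^\sigma$. By uniform continuity, trajectories with the same start and the same noise differ by at most $0.1\ell$ up to time $T$. So whenever the unperturbed trajectory misses the ball, the perturbed one stays at distance at least $0.1\ell$ from all stable fixed points. ∎

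## 8 Discussion on the Assumptions and Examples

### 8.1 On the parameters $\mu$ and $K$

By Theorem 5.1, the condition $(1-\mu)K>1$ cannot be weakened in Theorem 6.4 or Theorem 7.2. It allows arbitrarily weak selection, provided that mutation is weaker still.

The survival theorem of [MPPTV] takes $\mu\le\beta/16$ for a small $\beta$, in environments that have an entry at least $1+\beta$. If such an environment also has an entry below 1, its spread lies on the slow side of the threshold.

For a concrete instance of Section 6, take $\mu=1/10$ and $K=5/4$. The choice $X_*=1/10$, $Y_*=1/5$, $\nu=1/1000$ gives $\lambda=83/600$, $\kappa=1/75$ and spread below $1.21$.

### 8.2 On what the lower bounds measure

By (3), at most $O(1/\varepsilon^2)$ generations move the population by more than $\varepsilon$. Almost stationary states are thus found quickly. Theorem 6.4 shows that such a state can be far from all equilibria, even when it persists for doubly exponential time.

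The slow initial states include every monomorphic population that carries one allele of type 1 and one of type 0. They do not include the exactly uniform state.

The construction of Section 6 relies on exact relations among the entries, and we do not claim the doubly exponential bound under noise. Theorem 7.3 allows noise, but it concerns only stable fixed points and places no bound on the bit length of the entries. It rules out a bound polynomial in $n$, $1/\gamma$, $1/\tau$ and $1/\delta$.

## 9 Conclusion and Open Problems

For fixed rational $\mu$ and integer fitnesses of polynomial size, the worst-case time that the noise-free dynamics spends at a small constant distance from equilibrium is polynomial when $(1-\mu)K\le1$. When $(1-\mu)K>1$ it is $2^{2^{\Theta(n)}}$, along an arithmetic progression of $n$. The same threshold separates a unique equilibrium from the possibility of superpolynomially many stable ones. Three questions remain.

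- Can the number of stable equilibria be $2^{\Omega(n)}$?
- Does Theorem 7.3 hold with integer entries of polynomial size?
- Is convergence with mutation polynomial after a small random perturbation of the landscape?

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 3.1

At $\ln z$ we have $F_0=0$, $F_1=\Lambda(z)$, $\nabla F_0=z$ and $\nabla F_1=z'$. The right side of (2) is therefore $\Lambda(w)-\Lambda(z')-\langle z',\ln w-\ln z'\rangle$, which equals the left side.

Taking $w=z$ and using Pinsker's inequality gives $\Lambda(z')-\Lambda(z)\ge\mathrm{KL}(z'\|z)\ge\|z'-z\|^2/4$. On states with all coordinates at least $\tau$, the range of $\Lambda$ has length at most $\ln K+2\mu\ln(1/\mu)\le\ln K+1$. This gives (3).

On all of $\mathbb R^{2n}$ we have $F_1-F_0=\Lambda\circ\nabla F_0$ and $\nabla F_1=f\circ\nabla F_0$. Modulo constant shifts of $p$ and of $q$, the map $\nabla F_0$ is a diffeomorphism onto the interior of $\Delta$, and $\nabla^2F_0$ is positive definite. So fixed points and critical points coincide.

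Differentiating the second identity gives $Df\,\nabla^2F_0=\nabla^2F_1$. The eigenvalues of $Df$ are thus the generalized eigenvalues of $\nabla^2F_1$ relative to $\nabla^2F_0$, which are real and nonnegative. They are all at most 1 (less than 1) exactly when $\nabla^2F_1-\nabla^2F_0$ is negative semidefinite (definite). At a critical point this form is the Hessian of $\Lambda$. ∎

### A.2 Proof of Lemma 3.2

The matrix

$$U=\begin{pmatrix}1&2&-3\\4&5&-9\\-5&-7&12\end{pmatrix}$$

has zero row and column sums. Its entries are nonzero and distinct modulo 23. Number the $3\times3$ blocks of $Z$ by $k=0,\dots,n^2-1$, and let block $k$ be $(1+23k)U/(276n^2)$. The numerator of an entry, taken modulo 23, determines the entry of $U$, and the numerator then determines $k$. So the entries of $Z$ are distinct.

For a state of $\widehat W$, let $s\in[0,1]$ be the least number such that any two frequencies in a triple differ by at most $s$ times the mass of that triple. Let $\bar y$ be $y$ averaged over triples. Then $\|y-\bar y\|\le2s$ and $Zy=Z(y-\bar y)$. So the entries of $\zeta Zy$, and likewise those of $\zeta Z^Tx$, are at most $2\zeta s$ in absolute value.

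Consider a triple of mass $N$ whose marginal fitness under $W$ is $w\ge1/K$. After one generation, two of its frequencies differ by at most $\alpha N(w+2\zeta)s$. Its new mass $N'\le1$ satisfies

$$\alpha N(w-2\zeta)\le N'-\tau\le(1-\tau)N'.$$

Hence $s'\le(1+O(\zeta))(1-\tau)s\le(1-\tau/2)s$. Thus $2s\le\omega_t$ at time $t$, which proves (a).

The same contraction shows that every fixed point has $s=0$. On the invariant set $\{s=0\}$, the dynamics is exactly that of $W$. At a fixed point, the first-order part of $s$ is a norm on the tangent space modulo evenly split directions. The Jacobian contracts this norm by the factor $1-\tau/2$, so all its additional eigenvalues have modulus less than 1. This proves (b). ∎

### A.3 Proof of Lemma 6.1

Fix one admissible $n$, and identify each $\psi$ with the state that is uniform within types. Lemma 3.1 then applies to $\bar f$. Let $\Lambda^0$ be the resulting potential.

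*Fixed points in $R$.* By (6), a fixed point has $\theta D=0$ and $\theta d=-6\kappa d_xd_y$. Suppose that it lies in $R$ and has $\theta\ge0$. Then $d_xd_y=0$, and (7) gives $d_x=d_y=0$.

Put $X=X_1+X_2$ and $Y=Y_1+Y_2$. Summing (4) over each block gives

$$\tfrac32\kappa XY=4\nu\mu+\theta(4\nu\mu-X),$$

$$\lambda(1-X)(1-Y)=(1-4\nu)\mu+\theta\big((1-4\nu)\mu-(1-X)\big).$$

Every frequency is at least $\tau$, so both coefficients of $\theta$ are nonpositive. Thus

$$XY\le X_*Y_*,\qquad(1-X)(1-Y)\le(1-X_*)(1-Y_*).$$

If $\theta=0$, both are equalities. Then $\{X,Y\}=\{X_*,Y_*\}$, and the point is $\psi^*$ or $\psi^{**}$. If $\theta>0$, then $D=0$, so $X=Y$ and

$$1\le\sqrt{X_*Y_*}+\sqrt{(1-X_*)(1-Y_*)}.$$

This is false, because $X_*\ne Y_*$.

So every other fixed point in $R$ has $\alpha>1$ and $D=0$. These points form a compact set, which therefore has an open neighborhood $U_0$ on which $\alpha\ge1+c$.

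*Hitting time.* Let $U_1$ be any relatively open neighborhood of $\{\psi^*,\psi^{**}\}$ in $R$. The compact set $R\setminus(U_0\cup U_1)$ contains no fixed point. By (3), an orbit spends a bounded number of steps there. We always have $\alpha\ge(1-\mu)/K$, and

$$|D(0)|\prod_{s<t}\alpha(s)=|D(t)|\le1 .$$

Hence an orbit in $R$ with $D(0)\ne0$ enters $U_1$ within $O(1+\ln(1/|D(0)|))$ steps, where the constant depends on $U_1$.

*The trap.* By symmetry, $\Lambda^0$ has the same value $\Lambda^*$ at $\psi^*$ and $\psi^{**}$. Since $U_1$ was arbitrary and $\Lambda^0$ increases along orbits, $\Lambda^0\le\Lambda^*$ on $R\cap\{D\ne0\}$. The inequality is strict except at $\psi^*$ and $\psi^{**}$, because no other point of this invariant set is fixed.

Let $V$ consist of the points of $R$ that are within distance $r$ of $\{\psi^*,\psi^{**}\}$ and satisfy $\Lambda^0\ge\Lambda^*-h$. These points have $D\ne0$. So the compact set $V$ shrinks to $\{\psi^*,\psi^{**}\}$ as $h\downarrow0$.

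Fix $h>0$ so small that $\bar f(V)$ lies within distance $r/2$ of these two points. We also have $\Lambda^0>\Lambda^*-h$ on $\bar f(V)$. By compactness, every point of $R$ within some distance $c_0>0$ of $\bar f(V)$ belongs to $V$. This is (a). Since $V$ contains a relative neighborhood of $\{\psi^*,\psi^{**}\}$ in $R$, the hitting time bound gives (b). ∎

### A.4 Proof of Lemma 7.1

A fixed point of $W$ outside $\mathcal M$ has $\theta\ne0$, so all $D_a$ vanish by (5). Summing (4) over block $a$ gives

$$n_a\tau\,X_a^2/g_a^2=n_a\tau+\theta(n_a\tau-X_a).$$

We have $X_a\ge n_a\tau$. So $\theta>0$ would imply $X_a\le g_a$ for all $a$, contradicting $\sum_ag_a<1$. Hence $\alpha>1$.

Differentiating (5) at a point with $D_a=0$ shows that $\alpha$ is an eigenvalue of the Jacobian. Such a point is unstable, and by continuity of eigenvalues it is not a limit of stable fixed points of $W+\eta G$. All limit points of stable fixed points therefore lie in $\mathcal M$.

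At a balanced state, the second derivative of $\Lambda$ in a tangent direction $\big((x_iu_i)_i,(y_jv_j)_j\big)$ is

$$-\sum_{ij}x_iM_{ij}y_j\,(u_i+v_j)^2-\frac{\tau^2}{1-\mu}\Big(\sum_iu_i+\sum_jv_j\Big)^2 .$$

This follows by differentiating $\Lambda$ twice and using the fact that all row and column sums of $(x_iM_{ij}y_j)$ equal $\tau$.

Since $M\ge0$, this form is negative semidefinite. It vanishes exactly when $u=-v$ takes a constant value $c_a$ on each block $a$. Tangency to $\Delta$ requires $\sum_aX_ac_a=\sum_aY_ac_a=0$. These two conditions are independent, because the probability vectors $X$ and $Y$ differ on $\mathcal M$. The kernel thus has dimension $m-1=\dim\mathcal M$, so the Hessian is negative definite in the normal directions.

Finally, $x^TWy=1-\mu$ on $\mathcal M$. So the derivative at $\eta=0$ of the potential of $W+\eta G$, restricted to $\mathcal M$, is $\varphi$. Both assertions now follow from the Lyapunov–Schmidt reduction and the stability criterion of Lemma 3.1. ∎
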